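# Instance-Optimal Prediction-Augmented Independence Testing at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented independence tester receives samples from a joint distribution $p$ and an untrusted prediction $\hat p$. It must avoid wrong answers whatever the prediction is, and it may abstain only when $\hat p$ is inaccurate. Aliakbarpour, Azizi and Stevens found the sample complexity of this task for the least helpful prediction and constant failure probability. We characterize it for *every* prediction and every failure probability $\delta\le0.1$. For any fixed number of variables, our bounds match up to constant factors in the sample size and the distance parameters, and an additive $\log(1/\delta)$. The answer involves a truncated $2/3$-quasinorm of the predicted marginals, a mixed quasinorm that accounts for unpredicted heavy symbols, and a Hellinger distance. We deduce the worst-case sample complexity for all such $\delta$ and all alphabet sizes, with constants independent of the number of variables.

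## 1 Introduction

Testing whether several discrete random variables are independent takes a number of samples polynomial in the domain size [BFF+01, ADK15, DK16]. Aliakbarpour, Azizi and Stevens [AAS26] showed that an untrusted prediction can lower this cost. On a domain of size $N$ whose largest alphabet has size $n_1$, with proximity $\epsilon$, claimed prediction error $\alpha$ and failure probability $0.1$, they obtained the rate

$$\Theta\left(\frac{\sqrt N}{\epsilon^2}+\frac{(n_1N\alpha)^{1/3}}{\epsilon^{4/3}}\right).\tag{1}$$

The lower bound in (1) is proved for the uniform prediction. It does not say how many samples are needed with the prediction that an analyst actually holds. The dependence on the failure probability $\delta$ is also left open, since repeating the test multiplies all of (1) by $\log(1/\delta)$.

We address both questions. *i)* We give a tester whose cost depends on the shape of the prediction and can be polynomially smaller than (1). *ii)* We prove a matching lower bound for each prediction. *iii)* We find the optimal dependence of (1) on $\delta$ for any number of variables.

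### 1.1 Problem Statement

Let $\Omega=\Omega_1\times\dots\times\Omega_d$, where $d\ge2$ and $|\Omega_j|=n_j\ge2$, and let $N=|\Omega|$. A distribution $p$ on $\Omega$ has marginals $p_j$, and we write $p^\times=p_1\times\dots\times p_d$. One sample from $p^\times$ can be assembled from $d$ samples from $p$. Distances are in total variation, $d_{TV}$, unless stated otherwise. For nonnegative measures, $H^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$.

**Definition 1** ([AIRS24, AAS26]). An $(\alpha,\epsilon,\delta)$-augmented independence tester for $\hat p$ draws samples from $p$ and then accepts, rejects, or *abstains* (reports inaccurate information). For every $p$, it satisfies:

1. If $p$ is a product distribution, it rejects with probability at most $\delta/2$.
2. If $p$ is $\epsilon$-far from all product distributions, it accepts with probability at most $\delta/2$.
3. If $d_{TV}(p,\hat p)\le\alpha$, it abstains with probability at most $\delta/2$.

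Let $s^*(\hat p)$ be the least $s$ for which some such tester always draws at most $s$ samples. Throughout, $\alpha\in[0,1]$, $\delta\in(0,0.1]$ and $L=\ln(1/\delta)\ge2$. Constants $C,C_1,C_2$ depend only on $d$, and $C$ may change from line to line.

### 1.2 Our Main Result

Label $\Omega_j=\{0,\dots,n_j-1\}$ so that $\hat p_j$ is nonincreasing. It is convenient to allow a separate accuracy $\alpha_j\in[0,1]$ for each coordinate. Unless stated otherwise, $\alpha_j=\alpha$. Define

$$r_j(0)=1,\qquad r_j(i)=\hat p_j(i)+\frac{\alpha_j}{n_j-1}\quad(i\ge1).$$

Write $r(x)=\prod_jr_j(x_j)$ and $r_{-j}(x)=\prod_{l\ne j}r_l(x_l)$. Let $\Omega^*$ be the set of cells with at least two nonzero coordinates. For $S\subseteq\Omega^*$, put $r(S)=\sum_{x\in S}r(x)$ and

$$V(S)=\Big(\sum_{x\in S}r(x)^{2/3}\Big)^{3/2},\qquad W_j(S)=\sum_{i\ge1}\Big(\sum_{x\in S:\,x_j=i}r_{-j}(x)^{2/3}\Big)^{3/2}.$$

The sample complexity is governed by two quantities:

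$$K(\epsilon)=\frac L\epsilon+\frac{L\,r(\Omega^*)}{\epsilon^2}+\min_{S:\,r(\Omega^*\setminus S)\le\epsilon}\left[\frac{\sqrt L\,V(S)}{\epsilon^2}+\max_j\frac{(\alpha_jL)^{1/3}W_j(S)^{2/3}}{\epsilon^{4/3}}\right],$$

$$\mathcal H(\beta)=\min\left\{H^2(p',p''):\ d_{TV}(p',\hat p)\le\beta,\ d_{TV}(p'',\hat p^\times)\le\beta\right\}.$$

The second minimum is over distributions, and we read $L/0$ as $\infty$.

**Theorem 1** (Every prediction). *For each $d\ge2$ there is a constant $C$ such that, for all alphabets, all $\hat p,\alpha,\delta$ and all $\epsilon\in(0,1/64]$,*

$$\frac1C\min\left\{K(C\epsilon),\frac L{\mathcal H(\alpha/20)}\right\}\ \le\ s^*(\hat p)+L\ \le\ C\min\left\{K(\epsilon/C),\frac L{\mathcal H(d\alpha)}\right\}.$$

**Theorem 2** (Worst-case prediction). *There is an absolute $\epsilon_0>0$ such that, for all $d\ge2$, all $n_1\ge\dots\ge n_d\ge2$, all $\alpha,\delta$ and all $\epsilon\in(0,\epsilon_0]$,*

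$$\max_{\hat p}s^*(\hat p)=\Theta\left(\frac{\sqrt{NL}+L}{\epsilon^2}+\frac{(n_1N\alpha L)^{1/3}}{\epsilon^{4/3}}\right),$$

*with absolute implied constants.*

Theorem 1 combines Theorems 3, 4 and 5 below. Theorem 2 is proved in Sections 3 and 5. Its case $\delta=0.1$ is (1). It does not need the assumption $n_2\ge\log n_1$ made in the bivariate lower bound of [AAS26].

**Example.** Let every $n_j=n$, and let $\hat p$ be uniform on $\{0,1\}^d$, so that $\mathcal H=0$. Fix $d,\alpha,\epsilon,\delta$ with $C\alpha^{t+1}\le\epsilon\le\alpha^t/C$, for a large $C$ and an integer $0\le t\le d$. As $n\to\infty$, the bound (1) is $\Theta(n^{d/2})$, whereas

$$s^*(\hat p)=\begin{cases}\Theta(1)&t=0,\\ \Theta(n^{2/3})&t=1,\\ \Theta(n^{t/2})&2\le t\le d.\end{cases}$$

To see this, call the symbols $i\ge2$ rare. The set $S$ may omit all cells with more than $t$ rare coordinates. It must keep at least half of the cells whose first $t$ coordinates are rare and whose other coordinates equal $1$. The best $S$ therefore has $V=\Theta(n^{t/2})$. It has $\max_jW_j=O(1)$ if $t=0$ and, by convexity, $\max_jW_j=\Theta(n^{(t+1)/2})$ if $t\ge1$.

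**Remark** (Scope). The constant in Theorem 1 depends on $d$, and we do not remove this dependence. The rescaling of $\epsilon$ is of the same kind as in the instance-optimal identity testing theorem of [VV17].

### 1.3 Technical Overview

#### 1.3.1 Background: Flattening and Reweighting

Flattening [DK16] splits frequent symbols to reduce collision noise. Augmented flattening [AIRS24, AAS26] also splits symbols that are predicted to be frequent. The analysis of the augmented version controls an $\ell_2$ norm in expectation and gives bounds in terms of the alphabet sizes. Instance-optimal identity testers instead discard a light tail and normalize each remaining cell by the $2/3$ power of its mass [VV17].

#### 1.3.2 Overview of our Results

**Upper bound.** We compare $p$ with $p^\times$ on $\Omega^*$, using a version of the statistic of [CDVV14] with cell-dependent offsets. The offsets are computed from the prediction after we *repair* it by adding the empirical marginals. The repair can move a constant amount of mass even when $\alpha=0$, so we must show that it does not increase the complexity. We do this by expressing $K$ through concave functions and proving a majorization inequality that fails with probability at most $e^{-L}$. The symbols missed by the repair split into a part of small $\ell_2$ norm, whose noise is paid for by $W_j$, and a part of negligible mass.

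**Lower bound.** We perturb disjoint $2\times2$ blocks by amounts adapted to the prediction. As in [DK16, AAS26], random heavy rows hide the perturbation. Optimizing the probability that each row is heavy produces $W_j$. For a general $\hat p$, there may be no product distribution within distance $\alpha$ of $\hat p$. We therefore construct an experiment that resembles a product distribution, a far distribution and an accurately predicted distribution simultaneously. This extends the three-distribution argument of [AIRS24] for uniformity testing.

### 1.4 Related Works

**Independence testing.** Optimal constant-confidence rates without predictions are due to [ADK15, DK16]. The optimal dependence on $\delta$ for two variables is due to [DGK+21]. It is the case $d=2$, $\alpha=1$ of Theorem 2.

**Instance-optimal testing.** Truncated $2/3$-quasinorms come from identity testing [VV17]. See [TH26] for recent work on that problem at every confidence level. Lam-Weil, Carpentier and Sriperumbudur [LCS22] use empirical $2/3$ weights to obtain local closeness testing rates up to logarithmic factors.

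**Augmented and robust testing.** The augmented model was introduced in [AIRS24], which also observed that a prediction far from the null can make identity testing cheap. Theorem 4 is an analogue for independence. It combines the Le Cam–Birgé test between convex sets [LC86] with a symmetry-based betting statistic, an idea used in sequential independence testing [PBKR23]. The sensitivity of robust binary testing to the contamination radius is studied in [VPJ26].

## 2 Upper Bounds for a Fixed Prediction

The three lemmas of this section are proved in Appendix B.

### 2.1 A Concave Form of the Complexity

A *weight system* $w$ is a tuple of functions $w_j:\Omega_j\to[0,\infty)$ with $w_j(0)=1$. We define $w(x)$, $w_{-j}(x)$, $V$ and $W_j$ for $w$ as we did for $r$. A *budget* for coordinate $j$ is a function $u:\Omega_j\to[0,\infty)$ with $u(0)=0$ and $\sum_iu(i)\le\alpha_j$. Given $k,\tau>0$, let $\phi_\tau(z)=\min\{z,(\tau z^2)^{1/3}\}$ and

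$$\Phi_0(w)=\sum_{x\in\Omega^*}\phi_\tau(w(x)),\qquad \Phi_j(w)=\max_{\text{budgets }u}\sum_{x\in\Omega^*}\min\Big\{w(x),\big(\tau\,u(x_j)\,w_{-j}(x)^2/k\big)^{1/3}\Big\}.$$

Put $\Phi=\max_{0\le j\le d}\Phi_j$. A set $S\subseteq\Omega^*$ is *monotone* if it is closed under replacing a nonzero coordinate by a nonzero symbol of at least the same weight.

**Lemma 1.** *Let $w$ be a weight system.*

*(a) For every $S\subseteq\Omega^*$ and $j\ge1$,*
$$\Phi_0(w)\le w(\Omega^*\setminus S)+(\tau V(S)^2)^{1/3},\qquad\Phi_j(w)\le w(\Omega^*\setminus S)+(\tau\alpha_jW_j(S)^2/k)^{1/3}.$$

*(b) If $\gamma>0$ and $\Phi(w)\le\gamma$, there is a monotone set $S$, on which $w>0$, such that for all $j$*
$$w(\Omega^*\setminus S)\le(d+1)\gamma,\quad \tau|S|\le\gamma,\quad\tau V(S)^2\le\gamma^3,\quad\tau\alpha_jW_j(S)^2/k\le\gamma^3.$$

### 2.2 Repairing the Prediction

Draw $\mathrm{Poi}(k)$ samples from $p$, and let $N_j(i)$ count those with $x_j=i$. Let $\vartheta_j$ be the $\lceil(n_j-1)/2\rceil$-th largest of the numbers $r_j(i)+N_j(i)/k$, $i\ge1$. The *repaired* weight system is

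$$w_j(0)=1,\qquad w_j(i)=\max\{r_j(i)+N_j(i)/k,\ \vartheta_j\}\quad(i\ge1).\tag2$$

Call a symbol $i\in\Omega_j$ *covered* if $p_j(i)\le2w_j(i)$. The symbol $0$ is always covered.

**Lemma 2.** *Suppose that $k\ge L$ and $d_{TV}(p_j,\hat p_j)\le\alpha_j$ for all $j$. With probability at least $1-2de^{-L}$:*

*(a) $\Phi(w)\le C(\Phi(r)+L/k)$.*

*(b) The uncovered symbols of each $\Omega_j$ split into sets $U_j,U_j'$ with $\sum_{i\in U_j}p_j(i)^2\le32\alpha_j/k$ and $p_j(U_j')\le32L/k$.*

*(c) $p^\times(\Omega^*)\le r(\Omega^*)$, and $p^\times(\Omega^*\setminus S)\le3^dw(\Omega^*\setminus S)$ for every monotone $S$.*

### 2.3 A Self-Normalized Closeness Test

Let $I$ be a finite set with offsets $b_x\ge1$. Let $X_x\sim\mathrm{Poi}(\mu_x)$ and $Y_x\sim\mathrm{Poi}(\lambda_x)$ all be independent, and put $M_x=X_x+Y_x$. Define the statistics

$$Z=\sum_{x\in I}\frac{(X_x-Y_x)^2-M_x}{M_x+b_x},\qquad T=\sum_{x\in I}\frac{M_x(M_x-1)}{(M_x+b_x)^2},$$

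and the deterministic quantities

$$\mathrm{Sig}=\sum_{x\in I}\frac{(\mu_x-\lambda_x)^2}{\mu_x+\lambda_x+b_x},\qquad\mathrm{Noise}=\sum_{x\in I}\min\Big\{1,\frac{\lambda_x^2}{b_x^2}\Big\}.$$

**Lemma 3.** *There are absolute constants $\theta\in(0,1/4]$ and $C$ such that the event $\mathrm{Alarm}=\{Z>4\theta T+L/\theta\}$ has the following properties.*

*(a) If $\mu=\lambda$, then $\Pr[\mathrm{Alarm}]\le e^{-L}$.*

*(b) For all $\mu,\lambda$, with probability at least $1-3e^{-L}$, either $\mathrm{Alarm}$ occurs, or both $\mathrm{Sig}\le C(T+L)$ and $T\le C(\mathrm{Noise}+L)$.*

### 2.4 The Augmented Independence Tester

> **Algorithm 1.** *Input:* sample access to $p$, the marginals $\hat p_j$, accuracies $\alpha_j$, a scale $\eta\in(0,1)$, and $L$.
>
> 1. Set $k=K(\eta)$ and $\tau=L/(k^2\eta)$. Abstain if any Poisson sample size below exceeds $3k$.
> 2. Compute the repaired weight system $w$ by (2).
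> 3. If $\Phi(w)>C_1\eta$, abstain. Otherwise take $S$ from Lemma 1(b), applied to $w$ with $\gamma=C_1\eta$.
> 4. Merge $\Omega^*\setminus S$ into one cell $\star$. Put $I=S\cup\{\star\}$ and $b_\star=1$, and define $b_x$ on $S$ by (3).
> 5. Draw $\mathrm{Poi}(k)$ fresh samples from each of $p$ and $p^\times$. Let $X,Y$ be their counts on $I$.
> 6. If $Y_\star>C_2k\eta$ or $\sum_{x\in I}Y_x>C_2k^2\eta^2/L$, abstain.
> 7. If $\mathrm{Alarm}$ occurs, reject.
> 8. If $T>C_2L$, abstain. Otherwise accept.

To define the offsets, let $R=\sum_{x\in S}w(x)^{2/3}$. Let $R_j(0)=0$, and let $R_j(i)=\sum_{x\in S:x_j=i}w_{-j}(x)^{2/3}$ for $i\ge1$. Then

$$b_x=1+k\sqrt{\frac RL}\;w(x)^{2/3}+\sum_{j=1}^d\sqrt{\frac{k\alpha_jR_j(x_j)}L}\;w_{-j}(x)^{2/3}.\tag3$$

The next theorem is stronger than Definition 1 requires, because only the marginals need to be predicted well.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a tester that draws at most $CK(\epsilon/C)$ samples and makes each of the following errors with probability at most $\delta/2$:*

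- *(i) rejecting when $p=p^\times$;*
- *(ii) accepting when $d_{TV}(p,p^\times)\ge\epsilon$;*
- *(iii) abstaining when $d_{TV}(p_j,\hat p_j)\le\alpha_j$ for all $j$.*

*Proof.* We prove these guarantees for Algorithm 1 with proximity $C\eta$ and failure probability $(2d+10)e^{-L}$. The theorem follows by taking $\eta=\epsilon/C$ and multiplying $L$ by a constant, which multiplies $K$ by at most that constant.

**Correctness.** The definition of $K$ gives

$$L\le k\eta\le k^2\eta^2/L,\qquad k\,r(\Omega^*)\le k^2\eta^2/L.\tag4$$

By Fact 1, the cap in Line 1 is exceeded with probability at most $3e^{-L}$, so we analyze the algorithm without it. Conditionally on $w$, Lemma 3 applies with $\mu=kp$ and $\lambda=kp^\times$ on $I$. Claim (i) is then Lemma 3(a).

*Claim (ii).* Whenever Line 3 is passed, Lemma 1(b) gives

$$\sum_{x\in I}b_x=1+|S|+\frac{kV(S)}{\sqrt L}+\sum_j\sqrt{\frac{k\alpha_j}L}\,W_j(S)\le\frac{Ck^2\eta^2}L.$$

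By Fact 1, Lemma 3(b) and (4), outside an event of probability $5e^{-L}$, acceptance implies

$$\lambda_\star\le Ck\eta,\qquad\sum_{x\in I}\lambda_x\le Ck^2\eta^2/L,\qquad\mathrm{Sig}\le CL.$$

Let $D=\sum_{x\in I}|\mu_x-\lambda_x|$. Cauchy–Schwarz gives

$$D^2\le\mathrm{Sig}\cdot\sum_{x\in I}(\mu_x+\lambda_x+b_x)\le CL\,(D+k^2\eta^2/L).$$

Hence $D\le Ck\eta$. For $f=p-p^\times$ we get $\sum_{x\in\Omega^*}|f(x)|\le(D+2\lambda_\star)/k\le C\eta$.

The function $f$ sums to zero on each slice $\{x_j=i\}$. For $i\ge1$, this slice has exactly one cell outside $\Omega^*$. Thus the cells with exactly one nonzero coordinate contribute at most $d\sum_{\Omega^*}|f|$ to $\|f\|_1$. The all-zero cell contributes at most as much as all other cells together. So $d_{TV}(p,p^\times)\le(d+1)\sum_{\Omega^*}|f|<C\eta$, which proves (ii).

*Claim (iii).* Assume that the marginals are accurate and that the conclusions of Lemma 2 hold. Lemma 1(a), applied to the minimizing set in $K(\eta)$, gives $\Phi(r)\le2\eta$. By Lemma 2(a) and (4), Line 3 is passed if $C_1$ is large enough. By Lemma 2(c), (4) and Fact 1, Line 6 is passed with probability at least $1-2e^{-L}$ if $C_2$ is large enough.

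We next show that $\mathrm{Noise}\le CL$. The cell $\star$ contributes at most $1$. Every cell of $S$ is of one of four types.

- *Some coordinate $x_j$ lies in $U_j'$.* Since $\min\{1,\lambda_x^2\}\le\lambda_x$, these cells contribute at most $32dL$.
- *All coordinates are covered.* Here $\lambda_x\le2^dkw(x)$. The second term of (3) bounds the contribution by $4^d(L/R)\sum_{x\in S}w(x)^{2/3}=4^dL$.
- *One coordinate $x_j$ lies in $U_j$ and the rest are covered.* Here $\alpha_j>0$ and $\lambda_x\le2^dk\,p_j(x_j)w_{-j}(x)$. For each $j$, the last term of (3) bounds the contribution by
$$4^d\,\frac{kL}{\alpha_j}\sum_{i\in U_j}p_j(i)^2\le32\cdot4^dL.$$
- *Two coordinates lie in $U_j$ and $U_l$.* For each pair $j\ne l$, the contribution is at most $\sum\lambda_x^2\le k^2(32/k)^2=1024$.

By Lemma 3(b), with probability at least $1-3e^{-L}$, either Line 7 rejects or $T\le C_2L$, provided $C_2$ is large enough. In neither case does the algorithm abstain.

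**Sample complexity.** The algorithm draws at most $3k+3k+3dk$ samples. ∎

### 2.5 Predictions That Are Far from Independent

**Theorem 4.** *If $h=\mathcal H(d\alpha)>0$, then $s^*(\hat p)\le CL/h$.*

*Proof.* For distributions $p',p''$, the infimum of $\mathbb E_{p'}[1/\ell]+\mathbb E_{p''}[\ell]$ over functions $\ell:\Omega\to(0,\infty)$ is $2-H^2(p',p'')$. The expression is convex in $\ell$ and linear in $(p',p'')$, and the two balls defining $\mathcal H(d\alpha)$ are compact and convex. By Sion's minimax theorem, a single $\ell$ makes it at most $2-h/2$ for all pairs in these balls. For such pairs, the AM–GM inequality gives $\mathbb E_{p'}[1/\ell]\,\mathbb E_{p''}[\ell]\le1-h/4$.

Draw $t=\lceil16\ln(2/\delta)/h\rceil$ independent pairs $(X_i,Y_i)\sim p\otimes p^\times$, and compute

$$\Lambda=\prod_{i=1}^t\frac{2\ell(X_i)}{\ell(X_i)+\ell(Y_i)}.$$

Reject if $\Lambda\ge2/\delta$, and abstain otherwise. This tester never accepts. If $p=p^\times$, then $\mathbb E\Lambda=1$ by symmetry. If $d_{TV}(p,\hat p)\le\alpha$, then $d_{TV}(p^\times,\hat p^\times)\le d\alpha$, so

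$$\mathbb E\Lambda^{-1}=\Big(\frac{1+\mathbb E_p[1/\ell]\,\mathbb E_{p^\times}[\ell]}2\Big)^t\le(1-h/8)^t\le(\delta/2)^2.$$

Markov's inequality now gives requirements 1 and 3. ∎

## 3 Upper Bounds for the Worst-Case Prediction

*Proof of the upper bound in Theorem 2.* For $d\le3$, take $S=\Omega^*$. Since $\|r_j\|_1\le3$, we have $r(\Omega^*)\le27$. Hölder's inequality gives $V(S)\le27\sqrt N$ and $W_j(S)\le9\sqrt{n_jN}$. Theorem 3 yields the bound.

For larger $d$ we use the grouping of [AAS26]. If $n_1\ge\sqrt N$, put all coordinates other than the first into one block. Otherwise let $t$ be the least index with $n_1\cdots n_t>\sqrt N$, and use the blocks $\{2,\dots,t\}$ and $\{t+1,\dots,d\}$, omitting the second if it is empty. Since $n_t\le n_1$, each block has domain size at most $\sqrt N$.

Treat each block as one variable, and run the tester of Theorem 3 with parameters $\epsilon/3$ and $\delta/2$. If it rejects or abstains, do the same. Otherwise, learn the distribution of each block to within $\epsilon/7$, with failure probability $\delta/8$. By Hoeffding's inequality and a union bound over subsets, $O((\sqrt N+L)/\epsilon^2)$ samples suffice. Accept if each learned distribution is within $\epsilon/7$ of some product distribution, and reject otherwise.

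Outside the failure events, a product distribution is not rejected, an accurate prediction causes no abstention, and an accepted $p$ is within $\epsilon/3+4\epsilon/7<\epsilon$ of a product distribution. The $W$-term of a block is $O((N^{3/2}L)^{1/3}/\epsilon^{4/3})$, which is $O(\sqrt{NL}/\epsilon^2)$. Theorem 3 was used with at most three variables, so all constants are absolute. ∎

## 4 Lower Bounds for a Fixed Prediction

**Theorem 5.** *Let $\epsilon\le1/64$, and define $K$ using any $\alpha_1,\dots,\alpha_d\in[0,\alpha]$. Every $(\alpha,\epsilon,\delta)$-augmented independence tester for $\hat p$ that draws at most $s$ samples satisfies*

$$s+L\ge\frac1C\min\left\{K(C\epsilon),\frac L{\mathcal H(\alpha/20)}\right\}.$$

*This holds even if requirement 1 is imposed only on product distributions that have $p_j=\hat p_j$ whenever $\alpha_j=0$.*

The proof occupies the rest of this section.

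### 4.1 Poissonization and the Reference Measures

Run the tester $909$ times and return a most frequent output. An output is *forbidden* for $p$ if the requirements bound its probability by $\delta/2$. A forbidden output can win only by appearing at least $303$ times, which has probability at most $(4\delta)^{303}\le e^{-101L}$.

Set $k=4000(s+L)$. For a nonnegative measure $\nu$, let $P_\nu$ be the law of independent counts $\mathrm{Poi}(k\nu(x))$. Given their total, these counts describe an i.i.d. sample from $\bar\nu=\nu/\|\nu\|_1$. If $\|\nu\|_1\ge1/2$, Fact 1 shows that the total is at least $909s$ except with probability $e^{-101L}$. We obtain a decision rule such that

$$\text{if }\|\nu\|_1\ge\tfrac12,\text{ each output forbidden for }\bar\nu\text{ has }P_\nu\text{-probability at most }e^{-100L}.\tag5$$

We transfer this guarantee to smaller measures. For $0\le m\le\nu$ and any event $\mathcal E$, Fact 2 gives

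$$P_m(\mathcal E)^2\le P_\nu(\mathcal E)\exp\Big(k\sum\frac{(\nu-m)^2}\nu\Big),\qquad\text{where}\quad\sum\frac{(\nu-m)^2}\nu\le4H^2(m,\nu).\tag6$$

Put $\zeta=1/(100d)$, and let $a$ be the product distribution with marginals

$$a_j(i)=(1-\zeta\alpha_j)\hat p_j(i)+\zeta\alpha_j/n_j.$$

Each $a_j$ is nonincreasing, $a_j(i)\ge\zeta r_j(i)/2$ for $i\ge1$, and $\|a-\hat p^\times\|_1\le\alpha/50$.

Next we construct a measure $g$ that is close to $\hat p$ in $\ell_1$ and close to $a$ in Hellinger distance. Let $(p',p'')$ attain $\mathcal H(\alpha/20)$. Set $g=p'$ on the cells where $|a-p''|\le|p'-p''|$, and set $g=a$ elsewhere. Then $|g-p'|\le2|a-p''|$ everywhere, so

$$\|g-\hat p\|_1\le\frac\alpha{10}+2\Big(\frac\alpha{10}+\frac\alpha{50}\Big)=0.34\alpha.$$

Consequently, for every nonnegative measure $\omega$,

$$\|\omega\|_1\le\alpha/10\quad\Longrightarrow\quad\|g+\omega\|_1\ge\tfrac12\ \text{ and }\ d_{TV}(\overline{g+\omega},\hat p)\le\alpha.\tag7$$

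Consider a cell where $|a-p''|\le|p'-p''|$, and write $z=|\sqrt{p'}-\sqrt{p''}|$. If $p''<p'$, then $|\sqrt a-\sqrt{p'}|\le2|p'-p''|/\sqrt{p'}\le4z$. If $p''>p'$, then $|\sqrt a-\sqrt{p''}|\le|p'-p''|/\sqrt{p''}\le2z$, so $|\sqrt a-\sqrt{p'}|\le3z$. If $p''=p'$, then $a=p'$. Thus $H^2(a,g)\le16\mathcal H(\alpha/20)$.

If $kH^2(a,g)>L$, the theorem follows. From now on we assume

$$kH^2(a,g)\le L,\tag8$$

and we prove that $K(C\epsilon)\le Ck$.

### 4.2 The First Two Terms

**Lemma 4.** *We have $L/k\le64\epsilon$ and $L\,r(\Omega^*)/\epsilon^2\le Ck$.*

*Proof.* We first show that every distribution $f$ that is $\epsilon$-far from all product distributions satisfies $kH^2(a,f)>L$. Otherwise let $m=\min\{a,g,f\}$. By (8) and the triangle inequality, $H^2(m,\nu)\le5L/k$ for each $\nu\in\{a,g,f\}$. By (5), (6) and (7), each of the three outputs then has $P_m$-probability at most $e^{-40L}$, which is impossible.

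Consider two events that depend on different single coordinates. Their covariance vanishes under product distributions and is $3$-Lipschitz in total variation. So a covariance of absolute value at least $4\epsilon$ certifies $\epsilon$-farness.

For the first claim, use the events $\{x_1=0\}$ and $\{x_2=0\}$. Choose a cell $z$ at which each indicator differs from its mean under $a$ by at least $1/2$. Under $f=(1-32\epsilon)a+32\epsilon\mathbf 1_z$, the covariance has absolute value at least $32\epsilon(1-32\epsilon)/4\ge4\epsilon$. Since $H^2(a,f)\le\|a-f\|_1\le64\epsilon$, the claim follows.

For the second claim, let $\rho_j=\sum_{i\ge1}r_j(i)$, and choose $j\ne l$ to maximize $\rho_j\rho_l$. Then $r(\Omega^*)\le C\rho_j\rho_l$. Let $o_j$ be the $a_j$-mass of the odd symbols. Monotonicity of $a_j$ gives $\zeta\rho_j/4\le o_j\le1/2$. Define

$$\Gamma(x)=(\mathbf 1[x_j\text{ odd}]-o_j)(\mathbf 1[x_l\text{ odd}]-o_l),\qquad v=\mathbb E_a\Gamma^2\ge r(\Omega^*)/C.$$

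If $v<4\epsilon$, the first claim suffices. Otherwise $f=a(1+4\epsilon\Gamma/v)$ is a distribution with the same marginals as $a$, under which the two parity events have covariance $4\epsilon$. Hence $L/k<H^2(a,f)\le\chi^2(f\|a)=16\epsilon^2/v$. ∎

### 4.3 Hidden Perturbations

Set $\tau=L/(k^2\epsilon)$. Fix $j\ne l$, and let $E=E_{jl}=\{x:x_j\ne0,\ x_l\ne0\}$. Write a cell as $x=(i,y)$, where $i=x_j$ is its *row*. Then $a(i,y)=a_j(i)q(y)$, where $q$ is the product of the other marginals. For a budget $u$ for coordinate $j$, put

$$\psi_u(i,y)=\min\big\{a(i,y),\ (\tau u(i)q(y)^2/k)^{1/3}\big\}.$$

**Lemma 5.** *We have $\sum_{x\in E}\psi(x)\le2^{12}\epsilon$ in each of the following cases.*

*Case I: $\psi(x)=\phi_\tau(a(x))$.*

*Case II: $k\alpha_j\ge500L$ and $\psi=\psi_u$, where the budget $u$ is supported on rows with $\max\{a_j(i),u(i)\}\le1/k$.*

*Proof.* Suppose that the sum exceeds $2^{12}\epsilon$.

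**Choosing the cells.** Let $m=\min\{a,g\}$. By (6) and (8),

$$k\sum\frac{(a-m)^2}a\le4L,\qquad k\sum\frac{(g-m)^2}g\le4L.\tag9$$

Call $x$ *damaged* if $m(x)<a(x)/2$. By (9) and Lemma 4, the damaged cells have $a$-mass at most $16L/k\le2^{10}\epsilon$.

For $x=(i,y)\in E$, obtain $x^-=(i,y^-)$ by decreasing $x_l$ by one. The map $x\mapsto x^-$ is injective, and $\psi(x)\le a(x)\le a(x^-)$. Discard $x$ if $x$ or $x^-$ is damaged. This removes at most $2^{11}\epsilon$ from $\sum\psi$. Among the remaining cells, keep the parity class of $(x_j,x_l)$ with the largest sum. After scaling down, we obtain a set $E'$ and numbers $\Delta_x$ with

$$0<\Delta_x\le\psi(x)/16\quad(x\in E'),\qquad\sum_{x\in E'}\Delta_x=16\epsilon.$$

In particular $k^2\tau\sum\Delta_x=16L$. The blocks $\{i-1,i\}\times\{y^-,y\}$, for $(i,y)\in E'$, are disjoint.

**The construction.** In Case I, set every $B_i=0$ and $\kappa\equiv1$. In Case II, let the $B_i$ be independent Bernoulli variables with means $\pi_i=ku(i)/100$, and on the rows with $u(i)>0$ set

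$$\kappa(i,y)=1+km(i,y)/q(y)\in[1,2].$$

Cells with $q(y)=0$ play no role in the perturbation. Let the $\sigma_x$ be independent uniform signs, and define

$$\omega(i,y)=\frac{B_iq(y)}k,\qquad\xi=\sum_{x\in E':\,B_{x_j}=0}\sigma_x\Delta_x\big(\kappa(x)\mathbf 1_x-\kappa(x^-)\mathbf 1_{x^-}\big).$$

We have $|\xi|\le a/8$. Since no damaged cell is perturbed, $m+\xi\ge0$. Consider the mixtures

$$\mathsf M_0=\mathbb E\,P_{m+\omega},\qquad\mathsf M_1=\mathbb E\,P_{m+\omega+\xi}.$$

The event $\mathcal G=\{\|\omega\|_1\le\alpha_j/10\}$ always holds in Case I. In Case II, Fact 1 bounds its failure probability by $e^{-0.08k\alpha_j}\le e^{-40L}$.

**The rule accepts under $\mathsf M_0$.** The normalization of $a+\omega$ is a product distribution covered by requirement 1. On $\mathcal G$, the normalization of $g+\omega$ is within $\alpha$ of $\hat p$, by (7). Adding $\omega$ to both measures can only decrease either sum in (9). So on $\mathcal G$, (5) and (6) show that rejection and abstention each have $P_{m+\omega}$-probability at most $e^{-48L}$. Hence

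$$\mathsf M_0(\text{not accept})\le3e^{-40L}.\tag{10}$$

**The rule usually does not accept under $\mathsf M_1$.** Let $\nu=a+\omega+\xi$. Consider the block of a cell $x=(i,y)\in E'$ with $B_i=0$. The two rows of $\nu$ on this block are

$$\mathbf z=a_j(i)\,(q(y),q(y^-))\pm\Delta_x(\kappa(x),-\kappa(x^-)),\qquad\mathbf z'=c\,(q(y),q(y^-)),$$

where $c\ge a_j(i-1)\ge a_j(i)$. The two rows of any product measure on this block are multiples of a common vector $(t,1-t)$ with $t\in[0,1]$. The functional $\ell(v)=(1-t)v_1-tv_2$ vanishes on these rows and satisfies $|\ell(v)|\le\|v\|_1$. So the $\ell_1$ distance on the block is at least

$$|\ell(\mathbf z)|+|\ell(\mathbf z')|\ge\big|\ell\big(\mathbf z-(a_j(i)/c)\mathbf z'\big)\big|\ge\Delta_x.$$

Each $B_i$ has mean at most $1/100$. By Markov's inequality, the blocks with $B_i=0$ have $\sum\Delta_x\ge8\epsilon$ with probability at least $0.98$. On $\mathcal G$ we have $\|\nu\|_1\in[1/2,2]$. When both events hold, $\bar\nu$ is therefore $2\epsilon$-far from all product distributions.

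Since $\nu\ge a/2$, (9) gives $k\sum(a-m)^2/\nu\le8L$. By (5) and (6), acceptance then has $P_{m+\omega+\xi}$-probability at most $e^{-46L}$. Thus

$$\mathsf M_1(\text{not accept})\ge1/2.\tag{11}$$

**The mixtures are close.** We show that $1+\chi^2(\mathsf M_1\|\mathsf M_0)\le e^{19L}$. By Fact 2, this contradicts (10) and (11).

In Case I we have $\Delta_x^3\le2^{-12}\tau a(x)^2$. Fact 2 and $\cosh z\le e^{z^2/2}$ give

$$1+\chi^2=\prod_{x\in E'}\cosh\Big(\frac{k\Delta_x^2}{m(x)}+\frac{k\Delta_x^2}{m(x^-)}\Big)\le\exp\Big(8k^2\sum_{x\in E'}\frac{\Delta_x^4}{a(x)^2}\Big)\le e^L.$$

In Case II the rows are independent under both mixtures, and only rows with $u(i)>0$ differ. Fix such a row, and let $\xi$ denote its perturbation given $B_i=0$. Let $Q_*$ be the Poisson law with means $km+q=\kappa q$. Let $Q_0$ have means $\kappa q-q$, and let $Q_1$ be the mixture over signs of the laws with means $\kappa q-q+k\xi$. The law of the row under $\mathsf M_t$ is $(1-\pi_i)Q_t+\pi_iQ_*$. Its divergence therefore satisfies

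$$\chi_i^2\le\frac1{\pi_i}\sum_v\frac{(Q_1(v)-Q_0(v))^2}{Q_*(v)}.$$

Put $\langle f,f'\rangle=\sum_yff'/(\kappa q)$. The choice of $\kappa$ ensures that $\langle q,\xi\rangle=\sum_y\xi/\kappa=0$ for all signs. Also $\langle q,q\rangle\le1$. Expanding the square and applying Fact 2 to each term gives

$$\sum_v\frac{(Q_1(v)-Q_0(v))^2}{Q_*(v)}=e^{\langle q,q\rangle}\Big(\prod_x\cosh z_x-1\Big),\qquad z_x=k^2\Delta_x^2\Big(\frac{\kappa(x)}{q(y)}+\frac{\kappa(x^-)}{q(y^-)}\Big)\le\frac{4k^2\Delta_x^2}{q(y)},$$

where $x=(i,y)$ ranges over the cells of $E'$ in the row. As $\Delta_x\le q(y)/(16k)$, we have $z_x\le q(y)$. So $\sum z_x^2\le1$ and $\prod\cosh z_x-1\le\sum z_x^2$. Finally, $\Delta_x^3\le2^{-12}\tau u(i)q(y)^2/k$ gives $z_x^2\le k^3\tau u(i)\Delta_x/256$. Therefore

$$\sum_i\chi_i^2\le\frac{300}{256}\,k^2\tau\sum_{x\in E'}\Delta_x\le19L,$$

and $1+\chi^2=\prod_i(1+\chi_i^2)\le e^{19L}$. ∎

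### 4.4 Completing the Proof of Theorem 5

We show that $\Phi(r)\le C\epsilon$. Group the cells of $\Omega^*$ by their set $J$ of nonzero coordinates. In such a group,

$$r(x)\le C\prod_{t\in J}a_t(x_t)=C\sum_{x':\,x'_J=x_J}a(x').$$

The cells $x'$ lie in $E_{jl}$ for any distinct $j,l\in J$, and different cells $x$ of the group give disjoint sets of cells $x'$. For $j\in J$, the analogous bound holds for $r_{-j}(x)$. Nonnegative concave functions on $[0,\infty)$ are subadditive, so summing over the groups gives

$$\Phi_0(r)\le C\max_{j\ne l}\sum_{x\in E_{jl}}\phi_\tau(a(x)),\qquad\Phi_j(r)\le C\max_{l\ne j}\max_u\sum_{x\in E_{jl}}\psi_u(x).$$

Case I of Lemma 5 yields $\Phi_0(r)\le C\epsilon$. Now fix $j\ge1$.

*Suppose that $k\alpha_j\ge500L$.* Fix $l$ and $u$, and let $z_i=\max\{a_j(i),u(i)\}$. By Case II, the rows with $z_i\le1/k$ contribute at most $2^{12}\epsilon$. On the other rows $u(i)/k\le z_i^2$, so

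$$\psi_u(i,y)\le\phi_\tau(z_iq(y))\le\phi_\tau(a(i,y))+\phi_\tau(u(i)q(y)).$$

For each $y$, Jensen's inequality gives

$$\sum_{i\ge1}\phi_\tau(u(i)q(y))\le(n_j-1)\,\phi_\tau\Big(\frac{\alpha_jq(y)}{n_j-1}\Big)\le\frac2\zeta\sum_{i\ge1}\phi_\tau(a(i,y)).$$

By Case I, these rows also contribute at most $C\epsilon$.

*Suppose that $k\alpha_j<500L$.* Let $S_0=\{x\in\Omega^*:r(x)\ge\tau\}$. Both $r(\Omega^*\setminus S_0)$ and $\tau|S_0|$ are at most $\Phi_0(r)\le C\epsilon$. Hölder's inequality in each row gives $W_j(S_0)\le3^d|S_0|$. By Lemma 1(a),

$$\Phi_j(r)\le C\epsilon+C\Big(\frac{L\epsilon^2}{k^2\tau}\Big)^{1/3}\le C\epsilon.$$

Thus $\Phi(r)\le C\epsilon$. Lemma 1(b) provides a set $S$ with

$$r(\Omega^*\setminus S)\le C\epsilon,\qquad LV(S)^2\le Ck^2\epsilon^4,\qquad\alpha_jLW_j(S)^2\le Ck^3\epsilon^4.$$

Together with Lemma 4, this gives $K(C\epsilon)\le Ck$. ∎

## 5 Lower Bounds for the Worst-Case Prediction

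*Proof of the lower bound in Theorem 2.* Let $\hat p$ be uniform. Following [AAS26], merge coordinates $2,\dots,d$ into one variable with $n'=N/n_1$ values. A bivariate product distribution with uniform second marginal is a product in all $d$ coordinates. A distribution far from all bivariate products is far from all $d$-fold products. Hence any $d$-variate tester satisfies the hypothesis of the bivariate case of Theorem 5, with $\alpha_1=\alpha$ and $\alpha_2=0$. The constants are absolute, and $\mathcal H=0$.

In the bivariate domain, $|\Omega^*|\ge N/4$ and each cell has $r(x)\ge1/N$. So $r(\Omega^*)\ge1/4$. For small enough $\epsilon_0$, every set $S$ admissible in $K(C\epsilon)$ has $|S|\ge N/8$. Thus $V(S)=\Omega(\sqrt N)$, and convexity gives

$$W_1(S)\ge\frac{|S|^{3/2}}{n'\sqrt{n_1}}=\Omega\big(\sqrt{n_1N}\big).$$

This proves the claimed lower bound for $s^*(\hat p)+L$. The term $L/\epsilon^2$ absorbs the additive $L$ when $\epsilon_0$ is small enough. ∎

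## Appendix A: Background Results

**Fact 1** (Chernoff bounds). Let $Y$ have mean $\lambda$ and be either Poisson or a sum of independent $[0,1]$-valued variables. Then $\mathbb Ee^Y\le e^{2\lambda}$ and $\mathbb Ee^{-Y}\le e^{-\lambda/2}$. So each of the events $Y>2\lambda+t$ and $Y<\lambda/2-t$ has probability at most $e^{-t}$. Also $\Pr[Y<\lambda/2]\le e^{-\lambda/8}$.

**Fact 2** (Second moments). Let $\Pi_h$ be the law of independent Poisson counts with means $h(x)$. Suppose that $h+f$ and $h+f'$ are nonnegative and vanish wherever $h$ does. The Poisson generating function gives

$$\sum_v\frac{\Pi_{h+f}(v)\,\Pi_{h+f'}(v)}{\Pi_h(v)}=\exp\Big(\sum_x\frac{f(x)f'(x)}{h(x)}\Big),$$

where terms $0/0$ are omitted. For any laws $P,Q$ and event $\mathcal E$, Cauchy–Schwarz gives $P(\mathcal E)^2\le Q(\mathcal E)(1+\chi^2(P\|Q))$.

## Appendix B: Omitted Proofs from Section 2

### B.1 Proof of Lemma 1

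(a) Bound each minimum by its first entry off $S$ and by its second entry on $S$. For $\Phi_j$, then apply Hölder's inequality in the form $\sum_iu(i)^{1/3}R_i\le\alpha_j^{1/3}(\sum_iR_i^{3/2})^{2/3}$.

(b) Let $S_0=\{x\in\Omega^*:w(x)\ge\tau\}$. Off $S_0$, the summand of $\Phi_0$ is $w(x)$. On $S_0$ it is $(\tau w(x)^2)^{1/3}\ge\tau$. Hence $w(\Omega^*\setminus S_0)\le\gamma$, $\tau|S_0|\le\gamma$ and $\tau V(S_0)^2\le\gamma^3$.

Fix $j\ge1$. The cells of $\Omega^*$ with $x_j=i\ge1$ are the pairs $(i,y)$ with $y\ne0$. Let $G(t)=\sum_{y\ne0}\phi_t(w_{-j}(y))$. If $\alpha_j=0$ or $G\equiv0$, put $S_j=\Omega^*$, so that $\alpha_jW_j(S_j)^2=0$.

Otherwise, $G(t)/t$ decreases continuously and strictly from $\infty$ to $0$. For $i\ge1$ with $w_j(i)>0$, define $t_i$ and $u(i)$ by

$$\frac{G(t_i)}{t_i}=\frac{\gamma k\,w_j(i)^2}{\alpha_j\tau},\qquad u(i)=\frac{k\,w_j(i)^3t_i}\tau.$$

If $w_j(i)=0$, put $t_i=\infty$ and $u(i)=0$, and omit $i$ from the sums below. With this $u$, row $i$ contributes $w_j(i)G(t_i)=\gamma u(i)/\alpha_j$ to the sum defining $\Phi_j$.

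If $\sum u(i)=c\alpha_j$ with $c>1$, the budget $u/c$ would give $\Phi_j\ge c^{-1/3}c\gamma>\gamma$. Therefore $\sum_iw_j(i)G(t_i)\le\gamma$. Put

$$S_j=\{x\in\Omega^*:\ x_j=0\ \text{ or }\ w_{-j}(x)\ge t_{x_j}\}.$$

Then $w(\Omega^*\setminus S_j)\le\sum_iw_j(i)G(t_i)\le\gamma$, and

$$W_j(S_j)\le\sum_i\big(t_i^{-1/3}G(t_i)\big)^{3/2}=\sqrt{\frac{\gamma k}{\alpha_j\tau}}\sum_iw_j(i)G(t_i)\le\sqrt{\frac{\gamma^3k}{\alpha_j\tau}}.$$

Since $t_i$ is a decreasing function of $w_j(i)$, the set $S_j$ is monotone. The set $S=S_0\cap\dots\cap S_d$ has all the required properties. ∎

### B.2 Proof of Lemma 2

We first prove a comparison principle.

**Lemma 6.** *Let $w,w'$ be weight systems that differ only in coordinate $l$, with $\prod_{j\ne l}\|w_j\|_1\le B$. Let $A\ge1$ and $\beta\ge0$, and suppose that*

$$\sum_{i\ge1}\min\{w_l'(i),t\}\le A\sum_{i\ge1}\min\{w_l(i),t\}+\beta\qquad\text{for all }t>0.$$

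*Then $\Phi(w')\le A\Phi(w)+B\beta$.*

*Proof.* Let $g$ be concave and nondecreasing with $0\le g(z)\le Bz$. On any finite set of points, $g$ agrees with a sum $\sum_mc_m\min\{z,t_m\}$, where $c_m\ge0$ and $\sum c_m\le B$. Hence

$$\sum_{i\ge1}g(w'_l(i))\le A\sum_{i\ge1}g(w_l(i))+B\beta.\tag{12}$$

The sum defining $\Phi_0$ has the form $\sum_{i\ge1}g(w_l(i))$ for such a $g$, plus nonnegative terms with $x_l=0$ that do not change. The same is true of the sum defining $\Phi_j$, for $j\ne l$ and each fixed budget. So (12) settles these cases.

For $j=l$ we may assume $\alpha_l>0$. We have $\Phi_l(w)=\max_u\sum_{i\ge1}f(w_l(i),u(i))$, where

$$f(z,v)=\sum_{y\ne0}\min\big\{zw_{-l}(y),(\tau vw_{-l}(y)^2/k)^{1/3}\big\}$$

is jointly concave. The budget constraint is strictly feasible, so Lagrange duality gives $\lambda\ge0$ with

$$\Phi_l(w)=\lambda\alpha_l+\sum_{i\ge1}g(w_l(i)),\qquad g(z)=\sup_{v\ge0}\big(f(z,v)-\lambda v\big).$$

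This $g$ is concave and nondecreasing, and $0\le g(z)\le Bz$. Weak duality gives $\Phi_l(w')\le\lambda\alpha_l+\sum_{i\ge1}g(w_l'(i))$. Now apply (12). ∎

*Proof of Lemma 2(a).* Fix $j$. All sums here are over $i\ge1$. For $t\in(0,\infty]$, let

$$F(t)=k\sum_i\min\{r_j(i),t\},\qquad\widehat F(t)=\sum_i\min\{N_j(i),kt\}.$$

Accuracy of the marginal gives

$$\sum_i\min\{p_j(i),t\}\le\sum_i\min\{\hat p_j(i),t\}+\min\{\alpha_j,(n_j-1)t\}\le2F(t)/k.$$

For $Y\sim\mathrm{Poi}(\lambda)$, Fact 1 implies $\mathbb Ee^{\min\{Y,z\}}\le e^{2\min\{\lambda,z\}}$. Thus $\mathbb Ee^{\widehat F(t)}\le e^{4F(t)}$.

For integers $m\ge1$, let $t_m=\sup\{t:F(t)\le m\}$. By continuity $F(t_m)\le m$, so $\Pr[\widehat F(t_m)>5m+L]\le e^{-m-L}$. With probability at least $1-e^{-L}$, none of these events occurs. Taking $m=\lfloor F(t)\rfloor+1$ then gives $\widehat F(t)\le5F(t)+4L$ for all $t$ simultaneously.

In (2), the number of entries raised to $\vartheta_j$ is at most the number that are already at least $\vartheta_j$. So raising them at most doubles each truncated sum, and

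$$\sum_i\min\{w_j(i),t\}\le\frac{2(F(t)+\widehat F(t))}k\le12\sum_i\min\{r_j(i),t\}+\frac{8L}k.$$

In particular $\|w_j\|_1\le33$. Take a union bound over $j$, and apply Lemma 6 once in each coordinate with $B=33^d$.

*Proof of Lemma 2(b).* If $\alpha_j=0$, every symbol is covered. Otherwise let $\lambda_i=kp_j(i)$ and $J=\{i\ge1:p_j(i)>2\hat p_j(i)\}$. Then $\sum_{i\in J}\lambda_i\le2k\alpha_j$. Every uncovered symbol lies in $J$ and has $N_j(i)<\lambda_i/2$. Define

$$y_i=\min\Big\{\lambda_i,\frac{L\lambda_i^2}{k\alpha_j}\Big\},\qquad\Xi=\sum_{i\in J}y_i\,\mathbf 1[N_j(i)<\lambda_i/2].$$

Using Fact 1 and the inequalities $e^z-1\le ze^z$ and $ze^{-z}\le1/e$, we get

$$\ln\mathbb Ee^{\Xi/16}\le\sum_{i\in J}e^{-\lambda_i/8}(e^{y_i/16}-1)\le\sum_{i\in J}\frac{y_i}{16}e^{-\lambda_i/16}\le\frac L{ek\alpha_j}\sum_{i\in J}\lambda_i\le L.$$

So $\Xi\le32L$ with probability at least $1-e^{-L}$. Put an uncovered symbol in $U_j'$ if $y_i=\lambda_i$, and in $U_j$ otherwise. Both bounds follow.

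*Proof of Lemma 2(c).* The first bound holds because $p_j(0)\le r_j(0)$ and $\sum_{i\ge1}p_j(i)\le\sum_{i\ge1}r_j(i)$.

At least half of the nonzero symbols have the minimum weight $\vartheta_j\ge\alpha_j/(n_j-1)$. Their total weight is therefore at least $\alpha_j/2$. Let $f\ge0$ be a function on $\Omega_j$ whose restriction to nonzero symbols is a nonincreasing function of their weight. Then

$$\sum_ip_j(i)f(i)\le\sum_iw_j(i)f(i)+\alpha_j\max_{i\ge1}f(i)\le3\sum_iw_j(i)f(i).$$

For monotone $S$, the indicator of $\Omega^*\setminus S$ has this property in each coordinate. Replacing $p_j$ by $w_j$ one coordinate at a time proves the second bound. ∎

### B.3 Proof of Lemma 3

Write $\nu_x=\mu_x+\lambda_x$ and $\rho_x=(\mu_x-\lambda_x)/\nu_x$, omitting cells with $\nu_x=0$. We drop the subscript when treating a single cell.

**Conditional moments.** Given $M$, the difference $D=X-Y$ is a sum of $M$ independent signs with mean $\rho$. Put $U=D^2-M$ and $t=\theta/(M+b)$, so that $tM\le1/4$. If $M\le1$, then $U=0$, so assume $M\ge2$.

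If $\rho=0$, the sub-Gaussian bound $\mathbb E[e^{tD^2}\mid M]\le(1-2tM)^{-1/2}$ gives

$$\mathbb E[e^{tU}\mid M]\le e^{2t^2M^2}\le e^{4t^2M(M-1)}.$$

Hence $\mathbb Ee^{\theta Z-4\theta^2T}\le1$ when $\mu=\lambda$. Markov's inequality proves (a).

For general $\rho$, we claim that

$$\mathbb E[e^{-tU}\mid M]\le\exp\big(34t^2M(M-1)-\tfrac14t\rho^2M(M-1)\big).\tag{13}$$

If $M\rho^2\le4$, use $e^{-z}\le1-z+z^2$ for $z\ge-1$, together with $\mathbb E[U\mid M]=\rho^2M(M-1)$ and

$$\mathbb E[U^2\mid M]=M(M-1)\big(2+4(M-2)\rho^2+(M-2)(M-3)\rho^4\big)\le34M(M-1).$$

If $M\rho^2>4$, let $m=M\rho$, so that $M\le m^2/4$. The inequality $D^2\ge m^2+2m(D-m)$ and Hoeffding's lemma give

$$\mathbb E[e^{-tU}\mid M]\le\exp(tM-tm^2+2t^2m^2M)\le e^{-tm^2/4}.$$

This proves (13). Let $G=\sum_x\rho_x^2M_x(M_x-1)/(M_x+b_x)$. By (13) and Markov's inequality, with probability at least $1-e^{-L}$,

$$Z\ge G/4-34\theta T-L/\theta.\tag{14}$$

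**A lower bound on $G$.** We show that, for an absolute $c>0$,

$$\mathbb E\exp\Big(-\frac{\rho^2M(M-1)}{M+b}\Big)\le\exp\Big(-\frac{c\rho^2\nu^2}{\nu+b}\Big).\tag{15}$$

If $\nu\le4$, then $\Pr[M\ge2]\ge e^{-4}\nu^2/2$. On this event, the fraction on the left is at least $2\rho^2/(2+b)\in[0,1]$. Since $2+b\le3(\nu+b)$, (15) follows.

If $\nu>4$, let $y=\rho^2\nu^2/(16(\nu+b))\le\nu/16$. The fraction is at least $y$ whenever $M\ge\nu/2$. By Fact 1, the expectation is at most

$$e^{-y}\big(1+(e^y-1)e^{-\nu/8}\big)\le e^{-y}(1+ye^{-1/4})\le\exp\big(-(1-e^{-1/4})y\big).$$

This proves (15). So with probability at least $1-e^{-L}$,

$$G\ge c\,\mathrm{Sig}-L.\tag{16}$$

**An upper bound on $T$.** The summands of $T$ are independent, lie in $[0,1]$, and have means at most $\min\{1,\nu^2/b^2\}$. If $\mu\le2\lambda$, this is at most $9\min\{1,\lambda^2/b^2\}$. Otherwise $\nu\le3|\mu-\lambda|$, and it is at most $4\nu^2/(\nu+b)^2\le36(\mu-\lambda)^2/(\nu+b)$. By Fact 1, with probability at least $1-e^{-L}$,

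$$T\le72(\mathrm{Noise}+\mathrm{Sig})+L.\tag{17}$$

**Conclusion.** Suppose that (14), (16) and (17) hold and that $\mathrm{Alarm}$ does not occur. Then (14) and (16) give

$$c\,\mathrm{Sig}\le152\theta T+9L/\theta,$$

which is the first inequality in (b). Choose $\theta\le1/4$ so that $72\cdot152\,\theta/c\le1/2$. Substituting into (17) and absorbing $T/2$ gives $T\le C(\mathrm{Noise}+L)$. ∎
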